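# Online Weighted Low-Rank Approximation with Arbitrary Weights via Dominating Subspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online weighted low-rank approximation (WLRA). In each of $T$ rounds, a learner picks a $k$-dimensional subspace of $\mathbb R^d$ and then pays the weighted squared distance from that subspace to a new vector. The best previous regret bound grows with the ratio between the largest and smallest weights, and it is infinite as soon as one entry is missing. We prove regret $O(kd\sqrt{T\log(2k)})$ against the best subspace for arbitrary weights in $[0,1]$. We also determine the minimax regret at every fixed rank, up to a factor $d^{o(1)}$, and find a phase transition. For $k\le2$ it is $\Theta(\sqrt{dT\log d})$. For every fixed $k\ge3$ it is $d^{1-o(1)}\sqrt T$, on horizons from $d^3$ to $2^{2^{\sqrt d}}$, although a subspace has only $O(d)$ parameters. For weights in $\{0,1\}$ it is $\Theta(\sqrt{dT\log d})$ at every fixed rank. The loss class has no finite net. Instead, we construct a finite, data-independent family of subspaces that approximately *dominates* every subspace, simultaneously for all weights and all monotone Lipschitz entrywise losses.

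## 1 Introduction

The entries of a data matrix are rarely equally reliable. Users rate few items, sensors fail, and noise levels vary across measurements. Weighted low-rank approximation accounts for this by giving each entry its own weight, with weight zero for a missing entry (Srebro & Jaakkola, 2003).

We consider the online version. In round $t$, the learner chooses a $k$-dimensional subspace $V_t\subset\mathbb R^d$, possibly at random. It then sees a vector $x_t$ with $\|x_t\|_2\le1$ and weights $w_t\in[0,1]^d$, and pays $\ell_t(V_t)=\ell(V_t;x_t,w_t)$, where

$$\ell(V;x,w)=\min_{z\in V}\sum_{i=1}^d w_i(x_i-z_i)^2\in[0,1].\tag{1}$$

Its regret is

$$\mathbb E\sum_{t=1}^T\ell_t(V_t)-\inf_V\sum_{t=1}^T\ell_t(V).$$

Anonymous (n.d.) approached this problem by discretizing the candidate subspaces and running the Multiplicative Weights Update Algorithm (MWUA). The strongest guarantee of this kind is due to Gogate et al. (2026, Theorem 4.1). Write $N=k(d-k)$. If all weights lie in $[1/\kappa,1]$, they obtain regret $O(\sqrt{NT\log(\kappa NT)})$.

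A uniform discretization cannot handle arbitrarily small weights. For example, the line spanned by $(a,1)$ has loss $\omega/(a^2+\omega)$ on $x=(1,0)$, $w=(1,\omega)$. Any two of the lines with $a=10^{-1},10^{-2},\dots$ therefore differ in loss by at least $9/11$ for some $\omega$, so no finite net exists. These losses act as thresholds on $\log(1/a)$, and thresholds are the standard example of a class that cannot be learned online. It is thus unclear whether sublinear regret is possible at all. We show that it is, and we find the rate.

**Paper organization.** Section 2 summarizes the results. Section 3 gives the algorithm and the statements behind its analysis. Appendix A discusses related work, and Appendix B lists the known results that we use. Appendix C states the lower bounds, Appendix D treats other losses, and Appendix E contains the deferred proofs.

## 2 Our Contributions

For $\kappa\in[1,\infty]$, let $\mathcal R_T(d,k,\kappa)$ be the minimax regret when all weights lie in $\{0\}\cup[1/\kappa,1]$. Thus $\kappa=1$ is the problem with missing entries, and $\kappa=\infty$ allows arbitrary weights. For fixed $k$, large $d$ and $d^3\le T\le2^{2^{\sqrt d}}$, we prove the following rates.

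| Weights | $k\le2$ | $k\ge3$ |
|---|---|---|
| in $\{0,1\}$ | $\Theta(\sqrt{dT\log d})$ | $\Theta(\sqrt{dT\log d})$ |
| in $[0,1]$ | $\Theta(\sqrt{dT\log d})$ | between $d^{1-o(1)}\sqrt T$ and $O(d\sqrt T)$ |

**Regret for arbitrary weights.** Our upper bounds hold for all $k$, $d$ and $T$, with no incoherence or sampling assumption. The learner plays subspaces of dimension exactly $k$ and competes with the exact optimum. For fixed $k$, we replace the term $\log(\kappa dT)$ of Gogate et al. (2026) by $\log d+\min\{\log\log(4\kappa),d\}$, and we allow zero weights.

**A universal family of subspaces.** An expert only needs to be almost as good as the subspace that it replaces. It need not have almost the same loss. We show that $\exp(O(N^2\log(2k)+N\log(1/\varepsilon)))$ subspaces suffice for this one-sided approximation, for all vectors and weights at once. The same family works for weighted $\ell_p$, Huber, Tukey and trimmed losses.

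**A phase transition at rank three.** Counting parameters suggests regret about $\sqrt{dT}$ at fixed rank. Anonymous (n.d., Appendix E) suggests a bound of this form in which only the largest weight appears. For the loss (1), we show that this rate is correct for $k\le2$ and too small by a factor $d^{1/2-o(1)}$ for every fixed $k\ge3$. From rank three on, the data can force a good subspace to carry out an error-corrected arithmetic computation. Each of $\Omega(d)$ parameters can then hide $d^{1-o(1)}$ bits.

**Scope.** The guarantees are information-theoretic. Our algorithm keeps exponentially many experts, as its predecessors do. Polynomial time with comparable regret would imply $\mathrm{NP}\subseteq\mathrm{BPP}$ (Gogate et al., 2026). We do not determine the optimal dependence on a growing rank $k$. For large $k$ and well-conditioned positive weights, the earlier bound can be smaller than ours.

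## 3 Algorithm

Call a loss (1) *admissible* if its weights lie in $\{0\}\cup[1/\kappa,1]$. A family $\mathcal F$ of subspaces is a *one-sided $\varepsilon$-net* if every subspace $V$ has some $V'\in\mathcal F$ with $\ell(V')\le\ell(V)+\varepsilon$ for all admissible $\ell$. The algorithm arranges one-sided nets of increasing accuracy in a tree and runs MWUA at every node.

---

**Algorithm 1** MWUA over one-sided nets

**Input:** horizon $T$; a number $H\ge1$; one-sided $4^{-j}$-nets $\mathcal F_j$ with $\log|\mathcal F_j|\le jH$ for $j\ge1$.

1. Let $J\ge0$ be the least integer with $4^J\ge T/H$. Let $\mathcal F_0$ consist of one arbitrary subspace.
2. Build a tree with levels $\mathcal F_0,\dots,\mathcal F_J$. The parent of $V\in\mathcal F_{j+1}$ is some $V'\in\mathcal F_j$ with $\ell(V')\le\ell(V)+4^{-j}$ for all admissible $\ell$.
3. At each node of level $j<J$, start MWUA with rate $\eta_j=\frac13 2^j\sqrt{H/T}$. Its experts are "stop here" and the children of the node.
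4. In each round, walk down from the root by sampling experts. Play the subspace at which the walk stops or reaches level $J$.
5. After seeing $\ell_t$, update all nodes simultaneously. Charge "stop here" the loss of the node's subspace. Charge each child the expected loss of a walk started at that child.

---

**Theorem 3.1.** *Let $1\le k<d$ and $N=k(d-k)$. With suitable nets, Algorithm 1 has regret $O(\sqrt{N\Lambda T})$, where $\Lambda$ may be taken to be any of the following:*

1. *$\Lambda=N\log(2k)$, for arbitrary weights;*
2. *$\Lambda=\log\binom dk+\log\log(4\kappa)$, for weights in $\{0\}\cup[1/\kappa,1]$;*
3. *$\Lambda=\log d$, for arbitrary weights when $k\le2$.*

### 3.1 Dominating Subspaces

For $K\in[1,\infty]$, say that $V'$ *$(\varepsilon,K)$-dominates* $V$ if every $z\in V$ has some $z'\in V'$ such that

$$|z'_i-x|\le|z_i-x|+\varepsilon\qquad\text{for all }x\in[-1,1]\text{ and all }i\text{ with }|z_i|\le K.$$

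When $K=\infty$, we say that $V'$ *$\varepsilon$-dominates* $V$. Errors add along a chain of $\varepsilon$-dominations.

Suppose that $K\ge1+\sqrt\kappa$. The minimizer in (1) has $|z_i|\le K$ whenever $w_i>0$. Hence $(\varepsilon,K)$-domination gives $\sqrt{\ell(V')}\le\sqrt{\ell(V)}+\varepsilon\sqrt d$. Since both losses are at most one,

$$\ell(V')\le\ell(V)+2\varepsilon\sqrt d\qquad\text{for all admissible }\ell.\tag{2}$$

A subspace is *generic* if all $k\times k$ minors of a basis matrix are nonzero. It then has a unique basis matrix whose first $k$ rows form the identity. Let $\theta\in\mathbb R^N$ list the remaining entries, and let $p_B(\theta)$ be the minor on the row set $B$. For each ordered pair $a=(B,B')$ of $k$-sets, including $B=B'$, define

$$y_a=1+|p_{B'}/p_B|.$$

Two generic subspaces have *the same signs* if every $p_B$ has the same sign at both.

**Lemma 3.2.** *For every $\varepsilon>0$, every subspace is $\varepsilon$-dominated by a generic subspace.*

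The next lemma shows that decreasing the numbers $y_a$ never hurts.

**Lemma 3.3.** *Let $V,V'$ be generic with the same signs, let $\delta\in(0,1)$, and let $K\in[1,\infty]$. Suppose that $y_a(V')\le(1+\delta)y_a(V)$ whenever $y_a(V)\le1+K/\delta$. Then $V'$ $(2k\delta,K)$-dominates $V$.*

### 3.2 Compression and Region Decomposition

The ratios of minors satisfy many algebraic relations, so shrinking one may enlarge another. The central step is that all of them can be brought below a universal bound while none increases appreciably.

**Lemma 3.4.** *For every generic $V$ and $\delta\in(0,1/2]$, there is a generic $V'$ with the same signs such that, for all $a$,*

$$y_a(V')\le(1+\delta)y_a(V)\qquad\text{and}\qquad\log y_a(V')\le(2k)^{O(N)}\log(1/\delta).$$

We then divide the generic subspaces into regions according to the rounded values of $\log y_a$, and keep one subspace from each region.

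**Theorem 3.5.** *Let $\varepsilon\in(0,1/2]$ and let $\Lambda$ be as in Theorem 3.1. There is a family $\mathcal F$ of $k$-dimensional subspaces with*

$$\log|\mathcal F|=O(N\Lambda+N\log(1/\varepsilon))$$

*and the following property. In cases 1 and 3, every subspace is $\varepsilon$-dominated by a member of $\mathcal F$. In case 2, every subspace is $(\varepsilon,1+\sqrt\kappa)$-dominated by a member of $\mathcal F$.*

### 3.3 MWUA for One-Sided Nets

Ordinary chaining uses the fact that a node and its children have nearly equal losses. In our tree, a child can be much worse than its parent. However, it cannot be much better, and this is enough to apply a small-loss bound at each node.

**Lemma 3.6.** *Algorithm 1 has regret at most $41\sqrt{HT}$.*

### 3.4 Regret Bound

*Proof of Theorem 3.1.* Apply Theorem 3.5 with $\varepsilon=4^{-j}/(2\sqrt d)$. By (2), the resulting family is a one-sided $4^{-j}$-net. In all three cases $\log d=O(\Lambda)$, so the logarithm of its size is at most $jH$ for some $H=O(N\Lambda)$. Now apply Lemma 3.6. $\square$

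## A Related Work

**Low-rank approximation.** With unit weights, the problem is online PCA, which has efficient algorithms with regret $O(\sqrt{kT})$ (Warmuth & Kuzmin, 2008; Nie et al., 2016). With weights in $\{0,1\}$, the loss (1) is the subspace tracking objective of Balzano et al. (2010). Offline WLRA is NP-hard (Gillis & Glineur, 2011), and Razenshteyn et al. (2016) used real algebraic geometry to solve structured instances. Srebro et al. (2004) counted sign patterns to obtain generalization bounds for low-rank matrices.

The closest works are Anonymous (n.d.) and Gogate et al. (2026). The latter also allow non-diagonal positive definite weight matrices. Proposition C.3 shows that some conditioning assumption is necessary in that generality.

**Online learning with experts.** Cohen-Addad et al. (2021) used tree-structured experts for online clustering, and the two closest works build on their method. Chained exponential weights appear in Cesa-Bianchi & Lugosi (1999) and Gaillard & Gerchinovitz (2015). Lemma 3.6 is a one-sided variant. Lemma E.1 adapts the lower bound argument of Ben-David et al. (2009).

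**Geometry of subspaces.** Ratios of entries of elementary vectors are the circuit imbalances surveyed by Ekbatani et al. (2022). Lemma 3.2 is closely related to the boundedness of scaled projections (Stewart, 1989). The proof of Lemma 3.4 draws on the perturbation idea of Ekeland (1974) and on the curve selection argument for asymptotic critical values (Kurdyka et al., 2000).

Encoding arithmetic by collinearities goes back to von Staudt. It underlies the universality theorem of Mnëv (1988) and the doubly exponential configurations of Goodman et al. (1989). Protecting a computation with polynomial codes is an idea from probabilistically checkable proofs (Babai et al., 1991).

## B Preliminaries

Logarithms are natural unless a base is shown. We write $\mathbb 1_i$ for the standard basis vectors of $\mathbb R^d$. A nonzero vector of $V$ is *elementary* if its support is minimal among the nonzero vectors of $V$. Up to scaling, there are finitely many elementary vectors.

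**Fact B.1** (Rockafellar, 1969). *Every $z\in V$ is a sum of at most $\dim V$ elementary vectors $g$ that conform to $z$, meaning that $g_iz_i>0$ whenever $g_i\ne0$.*

**Fact B.2** (Warren, 1968; Pollack & Roy, 1993). *Any $s$ real polynomials of degree at most $D$ in $n$ variables realize at most $(O(Ds))^n$ sign vectors in $\{-,0,+\}^s$.*

**Fact B.3** (Basu et al., 2006). *Let $X\subset\mathbb R\times\mathbb R^n$ be defined by finitely many polynomial equations and inequalities. Let $Z$ be its projection to the first coordinate.*

*(a) If $Z$ is unbounded above, there is a semialgebraic $C^1$ curve $t\mapsto(t,\gamma(t))\in X$, defined for all large $t$. Moreover, a semialgebraic function $f(t)\ge1$ has a Puiseux expansion at infinity with leading exponent $\alpha\ge0$, and $tf'(t)/f(t)\to\alpha$.*

*(b) Suppose that the polynomials have degree at most $D$, where $D\ge2$, and integer coefficients of at most $b$ bits. If $Z$ is bounded, then its elements have magnitude at most $2^{bD^{O(n)}}$.*

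Part (b) follows from quantifier elimination (their Theorem 14.16), which describes $Z$ by univariate integer polynomials with coefficients of $bD^{O(n)}$ bits, together with Cauchy's root bound.

**Fact B.4** (standard MWUA bound). *Suppose that $n$ experts have nonnegative losses $m_t(e)$, and let $\pi_t(e)\propto\exp(-\eta\sum_{s<t}m_s(e))$. Then for every expert $e$,*

$$\sum_t\langle\pi_t,m_t\rangle\le\sum_tm_t(e)+\frac{\log n}{\eta}+\frac\eta2\sum_t\langle\pi_t,m_t^2\rangle.$$

## C Lower Bound

All lower bounds hold for randomized learners and use streams that do not depend on the learner's choices. Their constants may depend on $k$.

**Theorem C.1.** *Fix $k\ge1$. For all large $d$ and all $T\ge d^2$, we have $\mathcal R_T(d,k,1)=\Omega(\sqrt{dT\log d})$.*

**Theorem C.2.** *Fix $k\ge3$. For all large $\lambda$, all $d\ge\lambda$, all $\kappa\ge2^{2^\lambda}$ and all $d^3\le T\le2^{2^{\sqrt\lambda}}$,*

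$$\mathcal R_T(d,k,\kappa)\ge\sqrt{\lambda dT}\;e^{-O(\sqrt{\log\lambda})}.$$

*In particular, taking $\lambda=d$ gives $\mathcal R_T(d,k,\infty)\ge d^{1-o(1)}\sqrt T$.*

Thus both the term $\log\log\kappa$ in Theorem 3.1 and its saturation near $d$ are essentially necessary.

The proof forces the learner to maintain pairs of numbers whose product is about $2^{-M}$, where $M=2^{\lambda^{1-o(1)}}$. A small weight can test whether either number is large. Since the product is fixed, this gives a two-sided threshold query, and binary search lasts for about $\log M$ steps. Repeated squaring would produce $2^{-M}$, but the learner could break a single squaring step at little cost. We therefore compute $2^{-M}$ in a fault-tolerant way.

Finally, it is essential that the weights act on coordinates.

**Proposition C.3.** *If the loss is $\min_{z\in V}(x-z)^\top W(x-z)$ with arbitrary $0\preceq W\preceq I$, then the minimax regret is at least $T/2$, already for $d=3$ and $k=1$.*

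## D Extension to General Entrywise Losses

**Corollary D.1.** *Let $x_t\in[-1,1]^d$ and*

$$\ell_t(V)=\inf_{z\in V}\Phi_t(|x_{t,1}-z_1|,\dots,|x_{t,d}-z_d|).$$

*Suppose that each $\Phi_t$ takes values in $[0,1]$, is nondecreasing in each argument, and is $L$-Lipschitz in the supremum norm, where $L\ge1$. Then Algorithm 1 achieves regret $O\big(\sqrt{T(N^2\log(2k)+N\log L)}\big)$.*

*Proof.* Case 1 of Theorem 3.5 with $\varepsilon=4^{-j}/L$ gives a one-sided $4^{-j}$-net for all such losses. The proof of Lemma 3.6 applies to any class of losses with values in $[0,1]$. $\square$

## E Missing Proofs

### E.1 Dominating Subspaces

We use the following observation. If $ab\ge0$ and $\min\{|a|,1\}-\varepsilon\le|b|\le|a|+\varepsilon$, then

$$|b-x|\le|a-x|+\varepsilon\qquad\text{for all }x\in[-1,1].\tag{3}$$

Indeed, $b$ is within $\varepsilon$ of the segment joining $a$ to its nearest point in $[-1,1]$.

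*Proof of Lemma 3.2.* Let $R$ bound the ratio of any two nonzero magnitudes within an elementary vector of $V$. Given $z\in V$, write $z=\sum g$ as in Fact B.1. Divide each $g$ by the larger of $1$ and its smallest nonzero magnitude. The result $\tilde g$ satisfies $\min\{|g_i|,1\}\le|\tilde g_i|\le|g_i|$ and $\|\tilde g\|_\infty\le R$.

There is no cancellation in $\tilde z=\sum\tilde g$, so $\min\{|z_i|,1\}\le|\tilde z_i|\le|z_i|$ and $\|\tilde z\|_\infty\le kR$. By (3), $|\tilde z_i-x|\le|z_i-x|$ for all $x\in[-1,1]$. The vectors $\tilde z$ lie in a bounded subset of $V$. Hence every subspace close enough to $V$ contains a point within $\varepsilon$ of each of them. Generic subspaces are dense, which completes the proof. $\square$

*Proof of Lemma 3.3.* Write $z=\sum g$ as in Fact B.1, and fix one term $g$. Since $V$ is generic, $g$ vanishes on exactly $k-1$ coordinates, forming a set $A$. Its other entries are proportional to $\pm p_{A\cup\{i\}}$, with signs that depend only on $A$ and $i$. The corresponding elementary vector $h$ of $V'$ can therefore be chosen with the same signs as $g$. Put

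$$c=\max\left\{\frac{\min\{|g_i|,1\}}{|h_i|}:|g_i|\ge\delta\right\},$$

with $c=0$ if the set is empty. Then $c|h_j|\ge\min\{|g_j|,1\}-\delta$ for all $j$.

Suppose that $c>0$, and let $i$ attain the maximum. Take $j\notin A$ with $|z_j|\le K$. Then $|g_j/g_i|\le K/\delta$, so the hypothesis applies to the pair $(A\cup\{i\},A\cup\{j\})$. It gives $|h_j/h_i|\le(1+\delta)|g_j/g_i|+\delta$, and hence

$$c|h_j|\le(1+\delta)|g_j|+\delta.$$

This inequality is trivial if $c=0$ or $j\in A$. Thus $g'=ch/(1+\delta)$ satisfies

$$\min\{|g_j|,1\}-2\delta\le|g'_j|\le|g_j|+\delta\qquad\text{whenever }|z_j|\le K.$$

The sum $z'=\sum g'$ has at most $k$ terms and no cancellation. So (3) applies to $z_j$ and $z'_j$ with $\varepsilon=2k\delta$. $\square$

### E.2 Compression and Region Decomposition

*Proof of Lemma 3.4.* Let $\theta_0$ represent $V$. Let $\Omega\subset\mathbb R^N$ be the open set on which every minor has the same sign as at $\theta_0$. On $\Omega$, put $u_a=\log y_a$ and $U=\max_au_a\ge\log2$.

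The sublevel sets of $U$ are compact subsets of $\Omega$. Indeed, $p_{[k]}=1$ gives $e^{-U}\le|p_B|\le e^U$ for all $B$, and each entry of $\theta$ is a minor up to sign.

**Step 1: an extremal point.** Let $\tilde u_a=u_a-\delta/(4U)$. Let $\theta^*$ minimize $U$ over $\Omega$, subject to $\tilde u_a(\theta)\le\tilde u_a(\theta_0)$ for all $a$. The minimum exists by compactness. We have

$$u_a(\theta^*)\le u_a(\theta_0)+\frac{\delta}{4\log2}\le u_a(\theta_0)+\log(1+\delta).$$

Take $V'$ to be the subspace represented by $\theta^*$. It remains to bound $U^*=U(\theta^*)$.

**Step 2: a first-order condition.** Put $\nu=\delta/(4U^{*2})\le1$, and call $a$ *active* if $u_a(\theta^*)=U^*$. No direction $v$ satisfies

$$\langle\nabla u_a(\theta^*),v\rangle<-1\ \text{ for all active }a,\qquad\langle\nabla u_a(\theta^*),v\rangle<\nu\ \text{ for all other }a.$$

Along such a direction, $U$ would have right derivative less than $-1$. Every $\tilde u_a$ would then have right derivative less than $\nu-\nu=0$. A small step would contradict minimality.

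By Helly's theorem, some $N+1$ of these inequalities are already infeasible. Index them by $a_0,\dots,a_N$, allowing repetitions. The theorem of the alternative gives a probability vector $\pi$ with $\sum_j\pi_j\nabla u_{a_j}(\theta^*)=0$ whose mass $\sigma$ on active indices satisfies $-\sigma+\nu(1-\sigma)\le0$. So $\sigma\ge\nu/2$. After reordering, $a_0$ is active and

$$\pi_0\ge1/q,\qquad\text{where }q=\lceil2(N+1)/\nu\rceil\le9(N+1)U^{*2}/\delta.$$

Fix these indices and this integer $q$. Let $Z$ be the set of values $y_{a_0}(\theta)$ over all $\theta\in\Omega$ for which some probability vector $\pi$ satisfies

$$\pi_0\ge1/q,\qquad\sum_{j=0}^N\pi_j\nabla u_{a_j}(\theta)=0.\tag{4}$$

Then $e^{U^*}\in Z$.

These conditions are semialgebraic. On $\Omega$, write $y_{a_j}=P_j/Q_j$, where $Q_j=|p_B|$ and $P_j=|p_B|+|p_{B'}|$ are polynomials because the signs are fixed. Substitute $\pi_j=\mu_jP_jQ_j$. The gradient equation becomes $\sum_j\mu_j(Q_j\nabla P_j-P_j\nabla Q_j)=0$. The resulting description of $Z$ has $2N+1$ quantified variables, degree at most $2k+1$, and integer coefficients of $O(k\log(2k)+\log q)$ bits.

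**Step 3: $Z$ is bounded.** Otherwise, Fact B.3(a) gives a semialgebraic curve $(\theta(t),\pi(t))$ that satisfies (4) and has $y_{a_0}(\theta(t))=t$ for all large $t$. Put $f_j(t)=y_{a_j}(\theta(t))\ge1$. Taking the inner product of the gradient equation with $t\theta'(t)$ gives

$$0=\sum_j\pi_j(t)\,\frac{tf_j'(t)}{f_j(t)}.$$

The quotient equals $1$ for $j=0$, and it has a nonnegative limit for every other $j$. So the right side is at least $1/q-o(1)$, a contradiction.

**Step 4: the quantitative bound.** By Fact B.3(b), there is $\Delta=(2k)^{O(N)}$ with

$$U^*\le\Delta\log(2q)\le\Delta\log\frac{18(N+1)}\delta+2\Delta\log U^*.$$

Since $2\Delta\log U^*\le2\Delta\sqrt{U^*}\le U^*/2+2\Delta^2$, we obtain $U^*\le(2k)^{O(N)}\log(1/\delta)$. $\square$

*Proof of Theorem 3.5.* Let $\mathcal T\subset(1,\infty)$ be a finite set of thresholds. Place two generic subspaces in the same region if they have the same signs and agree on the sign of $y_a-\tau$ for all $a$ and all $\tau\in\mathcal T$. Let $\mathcal F$ contain one representative of each region. Apply Fact B.2 to the polynomials $p_B$ and $p_{B'}^2-(\tau-1)^2p_B^2$. Since $k<\binom dk$, this gives

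$$\log|\mathcal F|=O\left(N\log\binom dk+N\log|\mathcal T|\right).\tag{5}$$

Put $\delta=\varepsilon/(10k)$. Given $V$, choose a generic $V_0$ that $\delta$-dominates it. Let $V_1$ be obtained from $V_0$ by Lemma 3.4, and let $\bar U$ be that lemma's bound on $\log y_a$.

**Case 1.** Take the thresholds $(1+\delta)^j$ for $j\ge1$, up to the first that exceeds $e^{\bar U}$. The representative $V'$ of $V_1$ satisfies

$$y_a(V')\le(1+\delta)y_a(V_1)\le(1+4\delta)y_a(V_0).$$

By Lemma 3.3, $V'$ dominates $V$ with error $8k\delta+\delta\le\varepsilon$. We have $\log|\mathcal T|=O(N\log(2k)+\log(1/\varepsilon))$ and $\log\binom dk\le d\le N+1$. So (5) gives the claimed size.

**Case 2.** Let $K=2+\sqrt\kappa$. Take the thresholds $(1+\delta)^j$ up to the first that exceeds $1+K/\delta$. By Lemma 3.3, the representative of $V_0$ $(2k\delta,K)$-dominates $V_0$. Passing from $V$ to $V_0$ increases each $|z_i|$ by at most $\delta$. So the representative $(\varepsilon,1+\sqrt\kappa)$-dominates $V$. Here $\log|\mathcal T|=O(\log(1/\delta)+\log\log(4\kappa))$, and (5) again gives the claimed size.

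**Case 3.** Put $\gamma=\delta/\log(2d)$. We first construct a generic $V_2$ with the same signs as $V_1$ such that, in suitable bases,

$$|p_B(V_1)|^{1-\gamma}\le|p_B(V_2)|\le d^\gamma|p_B(V_1)|^{1-\gamma}\qquad\text{for all }B.$$

For $k=1$, raise the magnitude of each entry to the power $1-\gamma$.

For $k=2$, choose a basis whose first column has no zeros. Its rows have the form $s_i(1,t_i)$ with distinct $t_i$. Raise each $|s_i|$, and each gap between consecutive values of $t_i$, to the power $1-\gamma$. Keep the signs of the $s_i$ and the order of the $t_i$. The minors are $s_is_j(t_j-t_i)$. The claim now follows because any $d$ or fewer positive numbers $g$ satisfy $(\sum g)^{1-\gamma}\le\sum g^{1-\gamma}\le d^\gamma(\sum g)^{1-\gamma}$.

Since $1+d^\gamma r^{1-\gamma}\le(2d)^\gamma(1+r)^{1-\gamma}$ for $r\ge0$, we get

$$\log y_a(V_2)\le(1-\gamma)\log y_a(V_1)+\delta.$$

Take thresholds with logarithms $\delta(1+\gamma)^j$ for $j\ge0$, up to the first such logarithm that exceeds $\bar U+\delta$. There are $(d/\delta)^{O(1)}$ of them. The representative $V'$ of $V_2$ satisfies

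$$\log y_a(V')\le\max\{\delta,(1+\gamma)\log y_a(V_2)\}\le\log y_a(V_0)+3\delta.$$

Hence $y_a(V')\le(1+4\delta)y_a(V_0)$. Lemma 3.3 and (5) finish the proof as in Case 1. $\square$

### E.3 MWUA for One-Sided Nets

*Proof of Lemma 3.6.* Fix a node $V$ at level $j<J$. Every descendant $V'$ satisfies $\ell_t(V')\ge\ell_t(V)-2\cdot4^{-j}$. Add $2\cdot4^{-j}-\ell_t(V)$ to all losses at this node. This changes neither the probabilities nor the regret at the node. The shifted losses lie in $[0,3]$, and "stop here" has total shifted loss $2\cdot4^{-j}T$.

Let $n$ be the number of experts at the node, so $\log n\le(j+2)H$. Let $\widehat S$ and $S(e)$ be the total shifted losses of the node and of expert $e$. Fact B.4 gives

$$\widehat S\le S(e)+\frac{\log n}{\eta_j}+\frac32\eta_j\widehat S.$$

Since $\eta_j\le1/3$, taking $e$ to be "stop here" shows that $\widehat S\le4\cdot4^{-j}T+2\log n/\eta_j$. Substituting this back, for every $e$ we have

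$$\widehat S-S(e)\le\frac{2\log n}{\eta_j}+6\eta_j4^{-j}T\le(6j+14)2^{-j}\sqrt{HT}.$$

Sum this inequality along the path from the root to any member of $\mathcal F_J$. The regret against that member is at most $40\sqrt{HT}$. Replacing an arbitrary comparator by a member of $\mathcal F_J$ costs at most $4^{-J}T\le\min\{H,T\}\le\sqrt{HT}$. $\square$

### E.4 Lower Bound

An *example* is a pair $(x,w)$. It has *mask* $S$ if $w$ is the indicator vector of $S$. Both lower bounds for the loss (1) use the following binary search.

**Lemma E.1.** *Let subspaces $V_s$ be indexed by $s\in\{0,\dots,2^D-1\}^n$. For each $j\in[n]$ and $c\in[2^D-1]$, suppose that there is a distribution $\mathcal D_{j,c}$ over examples marked $+1$, $-1$ or $0$, with respective probabilities $\rho/2$, $\rho/2$ and $1-\rho$, such that:*

*(a) every subspace has expected loss at least $\rho/2-\zeta$;*

*(b) $V_s$ has loss at most $\zeta$ on examples marked $0$, on those marked $+1$ if $s_j\ge c$, and on those marked $-1$ if $s_j<c$.*

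*Then for $T\ge2nD/\rho$, the minimax regret is at least $\frac18\sqrt{\rho nDT}-2\zeta T$.*

*Proof.* Use $nD$ epochs of $b=\lfloor T/(nD)\rfloor\ge T/(2nD)$ rounds, and take $x=0$ in any remaining rounds. Spend $D$ epochs determining each $s_j$. In an epoch, let $c$ split the current range of $s_j$ in half, and draw $b$ independent examples from $\mathcal D_{j,c}$. Let $S$ be the sum of their marks. Keep the upper half if $S\ge0$, and the lower half otherwise.

By (a), the learner's expected loss in the epoch is at least $b(\rho/2-\zeta)$. By (b), the final subspace $V_s$ loses at most $\zeta$ on every example except those with the minority sign. The expected number of these is $(\rho b-\mathbb E|S|)/2$.

We have $\mathbb ES^2=\rho b\ge1$ and $\mathbb ES^4\le4(\rho b)^2$. Hölder's inequality gives $\mathbb E|S|\ge\sqrt{\rho b}/2$. Summing over the epochs proves the bound. $\square$

*Proof of Theorem C.1.* Let $n=\lfloor d/4\rfloor$ and $D=\lfloor\log_2n\rfloor$. Besides the coordinates $1,\dots,k-1$, reserve coordinates $G_j$ for $j\in[n]$ and $R_c$ for $c\in[2^D-1]$. Let $V_s$ be spanned by $\mathbb 1_1,\dots,\mathbb 1_{k-1}$ and

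$$\sum_jT^{2s_j+1}\mathbb 1_{G_j}+\sum_cT^{2c}\mathbb 1_{R_c}.$$

In $\mathcal D_{j,c}$, the mask is $[k-1]\cup\{G_j,R_c\}$, and $x=\mathbb 1_i$ for a uniformly random $i$ in the mask. Mark $G_j$ with $+1$, $R_c$ with $-1$, and the other coordinates with $0$.

The restriction of any subspace to the mask has codimension at least one, so its $k+1$ losses sum to at least one. This gives (a) with $\rho=2/(k+1)$. Condition (b) holds with $\zeta=T^{-2}$, because the entries at $G_j$ and $R_c$ differ by a factor of at least $T$ in the appropriate direction. Apply Lemma E.1. $\square$

We prepare for Theorem C.2 with two constructions.

**A fault-tolerant multiplication.** The first is a linear system that multiplies by an exponentially large constant, even after some of its equations are deleted.

**Lemma E.2.** *For integers $h\ge2$ and $m\ge1$, put*

$$n_0=(2h)^{m+3},\qquad M=2^{h^m},\qquad\varepsilon_0=\frac1{16h^32^m}.$$

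*There is a system of equations of the form $Y_{v_1}+Y_{v_2}=Y_{v_3}$ in at most $n_0$ variables, including $Y_{\rm in}$ and $Y_{\rm out}$, and a distribution $\mu$ on its equations, such that:*

*(a) the system has a solution in positive integers with $Y_{\rm in}=1$ and $Y_{\rm out}=M$;*

*(b) if real numbers satisfy, to within $\zeta$, all equations outside a set of $\mu$-measure less than $\varepsilon_0$, then $|Y_{\rm out}-MY_{\rm in}|\le2^{4n_0}\zeta$.*

*Proof.* Put $M_i=2^{h^i}$. We define a system $G_i(a,b)$ that is meant to enforce $Y_b=M_iY_a$. The system $G_0(a,b)$ has the single *own equation* $Y_a+Y_a=Y_b$.

For $i\ge1$, introduce variables $u_1,\dots,u_{h-1}$, and put $u_0=a$ and $u_h=b$. For each $s\in[2h]$, compute

$$Y_{a_s}=\sum_{j=0}^{h-1}s^jY_{u_j},\qquad Y_{b_s}=\sum_{j=0}^{h-1}s^jY_{u_{j+1}}.$$

Horner's rule does this with at most $8h^3$ additions in total, each defining a new variable. These additions are the own equations of $G_i(a,b)$. Then attach a fresh copy of $G_{i-1}(a_s,b_s)$ for each $s$. The final system is $G_m(\mathrm{in},\mathrm{out})$. It has at most $2+18h^3(2h)^{m-1}\le n_0$ variables. Setting $Y_{u_j}=M_{i-1}^jY_a$ recursively proves (a).

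Give weight $h^i$ to each own equation of a copy of $G_i$. The total weight is at most

$$\sum_{i=0}^m(2h)^{m-i}\cdot8h^3\cdot h^i\le h^m/\varepsilon_0.$$

Let $\mu$ be proportional to these weights.

We claim that $Y_b=M_iY_a$ whenever the violated equations of $G_i(a,b)$ have total weight less than $h^i$. This is clear for $i=0$. For $i\ge1$, no own equation is violated, and fewer than $h$ of the attached copies contain violated weight $h^{i-1}$ or more. By induction, the polynomial

$$\sum_{j=0}^{h-1}(Y_{u_{j+1}}-M_{i-1}Y_{u_j})s^j$$

vanishes at more than $h$ values of $s$. All its coefficients therefore vanish, so $Y_b=M_{i-1}^hY_a=M_iY_a$.

Now delete any set of equations of measure less than $\varepsilon_0$. By the claim, $Y_{\rm out}-MY_{\rm in}$ vanishes on the common kernel of the remaining linear forms. It is therefore a combination of at most $n_0$ independent ones. These forms have integer coefficients and $\ell_1$-norm at most $3$. By Cramer's rule and Hadamard's inequality, the coefficients of the combination have magnitude at most $3^{n_0}(M+1)$. Since $M\le2^{n_0}$, their magnitudes sum to at most $2^{4n_0}$. This proves (b). $\square$

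**Arithmetic by subspaces.** Fix $k\ge3$. A *gate* is a triple of variables $(v_1,v_2,v_3)$, meant to enforce $\xi_{v_1}\xi_{v_2}=\xi_{v_3}$. One variable is called $\mathrm{in}$. Some other variables are designated *hidden*.

Besides $1,\dots,k$, we use four coordinates $A_*,B_*,Q,F$, and three coordinates $A_v,B_v,C_v$ for each variable $v$. Describe a subspace by the rows $\mathbf r_i\in\mathbb R^k$ of a basis matrix, with $\mathbf r_i=e_i$ for $i\le k$. Given values $\xi_v\in(0,1/2]$ with $\xi_{\rm in}=1/2$, the *intended subspace* has the following rows, padded with zeros:

$$A_v:(1,\xi_v,0),\qquad B_v:(0,1,\xi_v),\qquad C_v:(1,0,-\xi_v),$$

$$A_*:(1,1,0),\qquad B_*:(0,1,1),\qquad Q:(1,\tfrac12,-\tfrac12),\qquad F:\omega f.$$

Here $f\in\mathbb R^3$ lies outside the span of any two other rows, and $\omega>0$ is as small as we wish. Unused coordinates have zero rows. The *nominal row* $\bar{\mathbf r}_i$ is the intended row with $\omega$ and all hidden values replaced by zero.

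Write $[a,b,c]$ for the determinant formed from the first three entries of $\mathbf r_a,\mathbf r_b,\mathbf r_c$. The construction rests on the identity

$$\det\big((1,\alpha,0),(0,1,\alpha'),(1,0,-\alpha'')\big)=\alpha\alpha'-\alpha''.\tag{6}$$

We use three kinds of examples, called *tests*. None of them depends on the hidden values.

- The *position tests* of a coordinate $i$ have mask $[k]\cup\{i\}$ and $x=(\mathbb 1_j+\bar r_{ij}\mathbb 1_i)/2$, for $j\in[k]$.
- The test $\mathrm{col}(a,b,c)$ has mask $\{a,b,c,F\}\cup\{4,\dots,k\}$ and $x=\mathbb 1_F$.
- The test $\mathrm{gauge}(a;b,c)$ has the same mask and $x=\mathbb 1_a$.

A col test forces three rows to be dependent up to the length of row $F$. The gauge tests force that length to be small.

The tests of a variable $v$ are the position tests of $A_v,B_v,C_v$, together with

$$\mathrm{col}(1,2,A_v),\quad\mathrm{col}(2,3,B_v),\quad\mathrm{col}(1,3,C_v),\quad\mathrm{col}(A_v,B_*,C_v),\quad\mathrm{col}(A_*,B_v,C_v),$$

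$$\mathrm{gauge}(A_v;1,3),\quad\mathrm{gauge}(B_v;1,2),\quad\mathrm{gauge}(B_v;2,Q).$$

The tests of a gate $(v_1,v_2,v_3)$ are the tests of $v_1,v_2,v_3$ and $\mathrm{in}$, the position tests of $A_*,B_*,Q,F$, and

$$\mathrm{col}(A_{v_1},B_{v_2},C_{v_3}),\quad\mathrm{col}(1,2,A_*),\quad\mathrm{col}(2,3,B_*),$$

$$\mathrm{col}(3,A_{\rm in},Q),\quad\mathrm{col}(2,C_{\rm in},Q),\quad\mathrm{col}(A_*,B_*,Q).$$

Each gate has $O(1)$ tests.

Suppose that the values $\xi_v$ satisfy the gate. In the intended subspace, each col triple is dependent and its span avoids $f$, so its test has loss zero. Each gauge triple is independent, so its loss tends to zero with $\omega$. Each position test has loss at most $\|\mathbf r_i-\bar{\mathbf r}_i\|^2$.

For the converse, we use an exact formula. Suppose that $w$ has support $S$ of size $k+1$, and that the rows in $S$ span $\mathbb R^k$. Let $\sum_{i\in S}\nu_i\mathbf r_i=0$ be their linear dependency. The restriction of $V$ to $S$ is $\nu^\perp$, so

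$$\ell(V;x,w)=\frac{\langle\nu,x\rangle^2}{\sum_{i\in S}\nu_i^2/w_i}.\tag{7}$$

For any generic subspace, let $\phi>0$ be the norm of the first three entries of $\mathbf r_F$. Define the *decoded values*

$$\hat\xi_v=\frac{r_{A_v,2}/r_{A_v,1}}{r_{A_*,2}/r_{A_*,1}}\ne0.$$

**Lemma E.3.** *There are constants $\beta,C>0$, depending only on $k$, with the following property. Let $V$ be generic and put $\psi=C\phi$. Say that a gate passes if all its tests have loss at most $\beta$. If $(v_1,v_2,v_3)$ passes, then*

$$|\hat\xi_{v_1}\hat\xi_{v_2}-\hat\xi_{v_3}|\le\psi,\qquad|\hat\xi_{\rm in}-\tfrac12|\le\psi,\qquad\psi\le\tfrac1{10}|\hat\xi_v|\ \text{ for }v\in\{v_1,v_2,v_3,\mathrm{in}\}.$$

*Proof.* Throughout, $\beta$ is small, and implied constants do not depend on it. By (7), the position tests of coordinate $i$ have total loss

$$\frac{\|\mathbf r_i-\bar{\mathbf r}_i\|^2}{4(1+\|\mathbf r_i\|^2)}.\tag{8}$$

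So every row used by the gate is within $O(\sqrt\beta)$ of its nominal row.

Consider the mask $\{a,b,c,F\}\cup\{4,\dots,k\}$. By Cramer's rule, its dependency has coefficients $\pm[b,c,F]$, $\pm[a,c,F]$, $\pm[a,b,F]$ and $\pm[a,b,c]$ at $a$, $b$, $c$ and $F$. The remaining coefficients are bounded linear combinations of these. Thus $\|\nu\|=O(|[a,b,c]|+\phi)$. By (7),

$$\mathrm{col}(a,b,c)\text{ gives }|[a,b,c]|=O(\phi),$$

$$\mathrm{gauge}(a;b,c)\text{ gives }|[b,c,F]|=O(\sqrt\beta)\,(|[a,b,c]|+\phi).$$

From now on, keep only the first three columns. Rescale columns two and three so that $r_{A_*,2}=r_{A_*,1}$ and $r_{B_*,3}=r_{B_*,2}$. Then rescale each relevant row other than $F$ so that its leading nominal entry is exactly $1$. All these factors are $1+O(\sqrt\beta)$, so the preceding estimates persist. The second entry of row $A_v$ is now $\hat\xi_v$.

The col tests that contain two of the coordinates $1,2,3$ show that the third entry of each $A$-row, the first entry of each $B$-row, and the second entry of each $C$-row are $O(\phi)$. By (6), the other two col tests of $v$ then give, up to errors $O(\phi)$,

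$$\mathbf r_{A_v}=(1,\hat\xi_v,0),\qquad\mathbf r_{B_v}=(0,1,\hat\xi_v),\qquad\mathbf r_{C_v}=(1,0,-\hat\xi_v).$$

Applying (6) to $\mathrm{col}(A_{v_1},B_{v_2},C_{v_3})$ gives $\hat\xi_{v_1}\hat\xi_{v_2}-\hat\xi_{v_3}=O(\phi)$.

Write $\mathbf r_Q=(1,q_2,q_3)$. Its three col tests give

$$q_2=\hat\xi_{\rm in}+O(\phi),\qquad q_3=-\hat\xi_{\rm in}+O(\phi),\qquad1-q_2+q_3=O(\phi).$$

Hence $\hat\xi_{\rm in}=\frac12+O(\phi)$. Fix $C$, independently of $\beta$, so that the first two claims hold.

The three gauge triples of $v$ have determinant $O(|\hat\xi_v|+\phi)$. Their tests therefore bound each of

$$|r_{F,2}|,\qquad|r_{F,3}|,\qquad|r_{F,3}-q_3r_{F,1}|$$

by $O(\sqrt\beta)(|\hat\xi_v|+\phi)$. Since $q_3=-\frac12+O(\sqrt\beta)$, the same bound holds for $\phi$. Thus $\phi=O(\sqrt\beta)|\hat\xi_v|$, and a small enough $\beta$ gives the last claim. $\square$

*Proof of Theorem C.2.*

**Parameters.** Apply Lemma E.2 with $m=\lceil\sqrt{\log\lambda}\rceil$ and $h=\lfloor\lambda^{1/(m+4)}/2\rfloor$. For large $\lambda$,

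$$n_0=o(\lambda),\qquad h^m\ge\lambda e^{-O(\sqrt{\log\lambda})},\qquad1/\varepsilon_0=e^{O(\sqrt{\log\lambda})}.$$

Put

$$L=\lceil\log_2(20n_0)\rceil,\qquad n=\lfloor d/12\rfloor,\qquad D=\lfloor h^m/2\rfloor,\qquad\gamma=\lceil\log_2T\rceil.$$

The upper bound on $T$ ensures that $4\gamma2^D\le M$.

**Gates.** We use three groups of gates.

1. For each equation $Y_{v_1}+Y_{v_2}=Y_{v_3}$ of Lemma E.2, use the two gates $(v_1,v_2,v_3)$ and $(v_3,v_3,v_3^+)$. Here each variable $v$ of the system has one new companion $v^+$.
2. Use a short squaring chain $(t_i,t_i,t_{i+1})$ for $0\le i<L$, with $t_0=\mathrm{in}$.
3. For each $j\in[n]$, use the gate $(g_j,g'_j,\mathrm{out})$, where $g_j$ and $g'_j$ are hidden.

This requires at most $k+4+3(2n_0+L+2n)\le d$ coordinates.

Give the variables of the system the values $\xi_v=2^{-Y_v}$ from Lemma E.2(a). Give the companions and the chain the values dictated by their gates. For $s\in\{0,\dots,2^D-1\}^n$, let $V_s$ be the intended subspace with

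$$\xi_{g_j}=2^{-(4s_j+2)\gamma},\qquad\xi_{g'_j}=2^{-M}/\xi_{g_j}.$$

All gates are satisfied, and all hidden values are at most $2^{-2\gamma}\le T^{-2}$. For small enough $\omega$, the subspace $V_s$ has loss at most $T^{-2}$ on every test.

**Probes.** The example $\mathrm{probe}(v,\tau)$ has $x=(\mathbb 1_1-\mathbb 1_{A_v})/\sqrt2$. Its weights are $4^{-\tau}$ on coordinate $2$, one on the rest of $[k]\cup\{A_v\}$, and zero elsewhere. Writing $\mathbf r=\mathbf r_{A_v}$, formula (7) shows that its loss is

$$\frac{(1+r_1)^2}{2\left(1+r_1^2+4^\tau r_2^2+\sum_{i\ge3}r_i^2\right)}\ \ge\ 1-\|\mathbf r-e_1\|^2-4^\tau r_2^2.\tag{9}$$

For an intended subspace, the loss equals $2/(2+4^\tau\xi_v^2)$.

Given $j$ and $c$, put $\tau_-=(4c-1)\gamma$ and $\tau_+=M-(4c+1)\gamma$. In $\mathcal D_{j,c}$, the example marked $-1$ is $\mathrm{probe}(g_j,\tau_-)$, and the example marked $+1$ is $\mathrm{probe}(g'_j,\tau_+)$. Both exponents lie in $[0,M]$, so all nonzero weights are at least $4^{-M}\ge1/\kappa$.

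An example marked $0$ is a random test, drawn as follows. Choose one of the three groups uniformly. In group 1, draw an equation from $\mu$ and choose one of its two gates uniformly. In group 2, choose a gate uniformly. In group 3, take gate $j$. Then choose a test of that gate uniformly.

If $s_j<c$, then $2^{\tau_-}\xi_{g_j}\ge T$. If $s_j\ge c$, then $2^{\tau_+}\xi_{g'_j}\ge T$. So condition (b) of Lemma E.1 holds with $\zeta=2T^{-2}$.

**No subspace does well on both probes and on the tests.** Let $V$ be generic, and let $\Xi$ be its expected loss on a random test. Put $\Gamma=C'(L+1/\varepsilon_0)$ for a large constant $C'$. We claim that

$$\text{the average loss of }V\text{ on the two probes is at least }\tfrac12-\Gamma\Xi-O(T^{-2}).\tag{10}$$

This is trivial if $\Xi\ge1/\Gamma$, so assume that $\Xi<1/\Gamma$. A failing gate has average test loss $\Omega(\beta)$. For large $C'$, it follows that all chain gates pass, that hidden gate $j$ passes, and that the equations with a failing gate have $\mu$-measure less than $\varepsilon_0$.

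We first bound $\psi$. By Lemma E.3, $|\hat\xi_{\rm in}|\le5/9$ and $|\hat\xi_{t_{i+1}}|\le\frac{10}9\hat\xi_{t_i}^2$. Therefore

$$\psi\le|\hat\xi_{t_L}|\le(2/3)^{2^L}\le2^{-11n_0}.$$

Next, consider an equation whose two gates pass. The companion gate gives $\psi\le|\hat\xi_{v_3^+}|/10\le\hat\xi_{v_3}^2/9$. The other gate then gives

$$\left|\frac{\hat\xi_{v_1}\hat\xi_{v_2}}{\hat\xi_{v_3}}-1\right|\le\frac{\psi}{|\hat\xi_{v_3}|}\le\frac{\sqrt\psi}3.$$

So the numbers $Y_v=-\log_2|\hat\xi_v|$ satisfy this equation to within $\sqrt\psi$. Also, $|Y_{\rm in}-1|\le4\psi$. Lemma E.2(b) now yields

$$|Y_{\rm out}-M|\le2^{4n_0}\sqrt\psi+4M\psi\le1.$$

The hidden gate consequently gives $|\hat\xi_{g_j}\hat\xi_{g'_j}|\le1.1|\hat\xi_{\rm out}|\le3\cdot2^{-M}$. Since $\tau_-+\tau_+=M-2\gamma$, one of the two probes $(v,\tau)$ has $4^\tau\hat\xi_v^2\le3T^{-2}$.

For that probe, let $\mathbf r=\mathbf r_{A_v}$. The position tests give $|r_2|=O(|\hat\xi_v|)$. The nominal row of $A_v$ is $e_1$, and its position tests are drawn with constant probability. So (8) gives $\|\mathbf r-e_1\|^2=O(\Xi)$. By (9), this probe has loss at least $1-O(\Xi)-O(T^{-2})$. This proves (10).

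**Conclusion.** Take $\rho=1/(1+\Gamma)$, so that $1-\rho=\rho\Gamma$. By (10), every generic subspace has expected loss at least

$$(1-\rho)\Xi+\rho\left(\tfrac12-\Gamma\Xi-O(T^{-2})\right)\ge\frac\rho2-O(T^{-2})$$

under $\mathcal D_{j,c}$. Lemma 3.2 and (2) extend this bound to every subspace. Thus condition (a) of Lemma E.1 holds as well, with $\zeta=O(T^{-2})$.

We have $1/\rho=e^{O(\sqrt{\log\lambda})}$, and hence $T\ge d^3\ge2nD/\rho$. Lemma E.1 gives regret at least

$$\tfrac18\sqrt{\rho nDT}-O(1/T)\ \ge\ \sqrt{\lambda dT}\;e^{-O(\sqrt{\log\lambda})}.\qquad\square$$

*Proof of Proposition C.3.* Start with a unit vector $u_1\in\mathbb R^3$, and fix a small $\varepsilon>0$. In round $t$, let $W_t$ be the orthogonal projector onto $u_t^\perp$. Draw $x_t$ uniformly from an orthonormal basis of $u_t^\perp$, and set $u_{t+1}=u_t+\varepsilon^tx_t$.

Any line chosen before $x_t$ has expected loss at least $1/2$. On the other hand, $W_tu_{T+1}=\varepsilon^t(x_t+O(\varepsilon))$. So the line spanned by $u_{T+1}$ has loss $O(\varepsilon^2)$ in every round. Let $\varepsilon\to0$. $\square$

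## References

- Anonymous (n.d.). Online low-rank approximation via adaptive spherical partitioning. Manuscript.
- L. Babai, L. Fortnow, L. Levin and M. Szegedy (1991). Checking computations in polylogarithmic time. *STOC*.
- L. Balzano, R. Nowak and B. Recht (2010). Online identification and tracking of subspaces from highly incomplete information. *Allerton*.
- S. Basu, R. Pollack and M.-F. Roy (2006). *Algorithms in Real Algebraic Geometry*, 2nd edition. Springer.
- S. Ben-David, D. Pál and S. Shalev-Shwartz (2009). Agnostic online learning. *COLT*.
- N. Cesa-Bianchi and G. Lugosi (1999). On prediction of individual sequences. *Annals of Statistics*.
- V. Cohen-Addad, B. Guedj, V. Kanade and G. Rom (2021). Online $k$-means clustering. *AISTATS*.
- F. Ekbatani, B. Natura and L. Végh (2022). Circuit imbalance measures and linear programming. *Surveys in Combinatorics*.
- I. Ekeland (1974). On the variational principle. *Journal of Mathematical Analysis and Applications*.
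- P. Gaillard and S. Gerchinovitz (2015). A chaining algorithm for online nonparametric regression. *COLT*.
- N. Gillis and F. Glineur (2011). Low-rank matrix approximation with weights or missing data is NP-hard. *SIAM Journal on Matrix Analysis and Applications*.
- N. Gogate, A. Lu, D. P. Woodruff and S. Zhou (2026). Online geometric optimization via projection, hierarchical discretization, and convex relaxation. arXiv:2611.39216.
- J. Goodman, R. Pollack and B. Sturmfels (1989). Coordinate representation of order types requires exponential storage. *STOC*.
- K. Kurdyka, P. Orro and S. Simon (2000). Semialgebraic Sard theorem for generalized critical values. *Journal of Differential Geometry*.
- N. Mnëv (1988). The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. *Lecture Notes in Mathematics* 1346.
- J. Nie, W. Kotłowski and M. Warmuth (2016). Online PCA with optimal regret. *JMLR*.
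- R. Pollack and M.-F. Roy (1993). On the number of cells defined by a set of polynomials. *Comptes Rendus de l'Académie des Sciences*.
- I. Razenshteyn, Z. Song and D. P. Woodruff (2016). Weighted low rank approximations with provable guarantees. *STOC*.
- R. T. Rockafellar (1969). The elementary vectors of a subspace of $R^N$. *Combinatorial Mathematics and Its Applications*.
- N. Srebro, N. Alon and T. Jaakkola (2004). Generalization error bounds for collaborative prediction with low-rank matrices. *NIPS*.
- N. Srebro and T. Jaakkola (2003). Weighted low-rank approximations. *ICML*.
- G. W. Stewart (1989). On scaled projections and pseudoinverses. *Linear Algebra and Its Applications*.
- M. Warmuth and D. Kuzmin (2008). Randomized online PCA algorithms with regret bounds that are logarithmic in the dimension. *JMLR*.
- H. Warren (1968). Lower bounds for approximation by nonlinear manifolds. *Transactions of the AMS*.
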